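\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\epsilon}
\newcommand{\tri}{\stackrel{\triangle}{=}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\A}{{\mathbb A}}
\newcommand{\U}{{\mathbb U}}
\newcommand{\V}{{\mathbb V}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\cal G}}
\newcommand{\X}{{\cal X}}
\newcommand{\tr}{{\rm tr}}

\begin{document}

\title{A Radner Theorem for Stochastic Differential Teams with Short State Sharing Delays and Strongly Convex Action Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
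We extend Radner's theorem from static teams to nonlinear stochastic differential teams in which every station learns the state with delay at most $\eps$ and has arbitrary private information about the more recent past. The horizon is finite, the initial state is known, the data are smooth and bounded, and the noise is nondegenerate and uncontrolled. The action sets are compact and convex, the drift is affine in the actions, and the running cost is strongly convex in them. Neither convexity in the state nor partial nestedness is assumed.

We prove that for $\eps$ below a threshold, which does not depend on the private information, the stochastic minimum principle has exactly one solution. This solution is the only Person-by-Person (PbP) optimal strategy and the only team optimal strategy. Solving $k$ static convex team problems yields a strategy within $(c\sqrt\eps)^{k+1}$ of the optimum. Examples show that the restriction on the delay and the strong convexity cannot be dropped.

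Finally, for a constant diffusion matrix, inactive action constraints and a given matrix of link delays, we compute the first order cost of delay, and we give an explicit strategy which is within $O(\eps^2)$ of the team optimum.
\end{abstract}

\section{Introduction}
\label{intro}

When all the decision makers of a stochastic control system observe the state, a control which minimizes the Hamiltonian along its own value process is globally optimal, whether or not the pay-off is convex in the state \cite{dv,epq}. When they act on different information, an action can also serve as a message, and first order conditions need not identify the optimum \cite{wit68}.

In this paper we consider a decision system on $[0,T]$ with the following features.
\begin{enumerate}
\item $N$ control stations steer a nonlinear diffusion and share one pay-off.
\item Each station learns the whole state path with a delay of at most $\eps$.
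\item Each station may have private information of any kind on the last $\eps$ units of time, with or without perfect recall.
\item An action may affect the observations of other stations at once, so that it can signal information which has not yet been shared.
\end{enumerate}
The standard instance is an interconnection of $N$ subsystems, in which station $i$ observes its own state $x^i$ without noise and receives the other states over links with delay. Denoting by $\U^i$ the strategies of station $i$, the team problem is
\begin{align}
&J_\eps\tri\inf\Big\{J(u):\ u=(u^1,\ldots,u^N)\in\U\tri\times_{i=1}^N\U^i\Big\},\label{p1}\\
&J(u)=\E^u\Big\{\int_0^T\ell(t,x(t),u_t)dt+\varphi(x(T))\Big\},\label{p2}\\
&dx(t)=f(t,x(t),u_t)dt+\sigma(t,x(t))dW^u(t),\qquad x(0)=x_0\in\R^n.\label{p3}
\end{align}
A minimizer of (\ref{p1}) is called team optimal. A strategy which no single station can improve is called PbP optimal.

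Recall that a team is static if its information does not depend on its decisions. For static teams with a convex differentiable pay-off, Radner's theorem \cite{radner,ksm} states, under integrability conditions, that stationary strategies are team optimal. Charalambous \cite{source,mcss} set out to generalize this theory to (\ref{p1})--(\ref{p3}). Using Girsanov's theorem, the continuous-time counterpart of the static reduction in \cite{wit88}, he derived necessary conditions consisting of a backward stochastic differential equation and one conditional Hamiltonian inequality for each station. However, the transformed pay-off is in general not convex in the strategies. One would therefore like to know whether these conditions have a solution, whether it is unique and team optimal, and how it can be found. Some restriction is needed, since in general the conditions do not even imply PbP optimality (Example~\ref{ex2}).

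We answer these questions for short delays. Suppose the data are smooth and bounded, $\sigma^{-1}$ is bounded, the action sets are compact and convex, $f$ is affine in $u$, and $\ell$ is strongly convex in $u$. Then there is an $\eps_0>0$ such that the following hold for all $\eps\le\eps_0$ and every choice of the private information (Theorem~\ref{main} and Corollary~\ref{smooth}).
\begin{itemize}
\item A team optimal strategy exists, without randomization or relaxation. It is the only PbP optimal strategy and the only solution of the minimum principle of \cite{source}.
\item It is the limit of a sequence of solutions of static convex team problems. Each step multiplies the excess pay-off by at most $c\sqrt\eps$.
\end{itemize}
These are exact statements at a fixed positive delay. If the private information concerns only the last $\eps$ units of time, then the $k$th strategy of the sequence uses only the last $(k+1)\eps$ units (Corollary~\ref{memory}). For constant $\sigma$, inactive action constraints and a matrix of link delays, the first order term of $J_\eps$ is an average of values of static Gaussian teams (Theorem~\ref{price}).

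Delayed sharing was introduced by Witsenhausen \cite{wit71}. His proposed compression of the common past is valid for a delay of one step and false for longer delays \cite{vw}. Linear quadratic problems have been solved when they are partially nested \cite{hochu,sa,ll}. This requires information to travel at least as fast as the effect of the actions, which feature 4 does not guarantee for any $\eps>0$. In discrete time, \cite{adm,nmt} give dynamic programs whose decisions are themselves control laws, and \cite{cgd} gives dynamic programs for PbP optimality. In continuous time, sufficient conditions are obtained in \cite{ca} under convexity of the Hamiltonian in the state, and \cite{py} treats existence of wide sense admissible strategies for other decentralized models. Convexity of dynamic teams is studied in \cite{ys}. Closest in spirit are \cite{sb}, where weakly coupled nonclassical teams are approximated by sequences of simpler problems, and \cite{luli}, on exact optimality of linear strategies in Witsenhausen's two-stage example. To our knowledge, uniqueness and team optimality of PbP strategies have not been proved before for nonlinear diffusions with delayed sharing, without convexity in the state.

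The tools are classical. The comparison identity (\ref{pd}) belongs to the martingale approach to control \cite{dv,epq}, and it is known in discrete time as the performance difference lemma \cite{kl}. The iteration is a team version of Howard's policy improvement, which is analyzed by backward equations in \cite{kss} for full information. The norms and energy inequalities come from the theory of martingales of bounded mean oscillation \cite{kaz}. The main new step is to localize the change of measure. Because the state is eventually shared, the optimality conditions for one strategy can be used under the law of another at the price of a likelihood ratio over a time $2\eps$ only. The resulting error is quadratic in the difference of the strategies, with a small coefficient, even though the adjoint processes need not be bounded.

The paper is organized as follows. Section~\ref{form} gives the weak formulation and the associated static teams. Section~\ref{opt} contains the main theorem and the examples. Section~\ref{cost} computes the cost of delay, and Section~\ref{conc} concludes. The change of measure estimates are proved in the Appendix.

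\section{Stochastic Dynamic Team Problems with Delayed Sharing}
\label{form}

Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\F,\Prob)$, with completed natural filtration $\{\F_t\}$. We write $t^-\tri\max(t-\eps,0)$. An integral without limits is over $[0,T]$, and an integral without a differential is with respect to time.

\begin{assumptions}(Main assumptions)
\label{A}
There are $K\ge1$ and $\lambda>0$ such that the following hold.

{\bf (A1)} Each $\A^i\subset\R^{d_i}$ is nonempty, compact and convex, and $|u|\le K$ on $\A\tri\times_{i=1}^N\A^i$.

{\bf (A2)} $\sigma$ is Borel and Lipschitz in $x$ uniformly in $t$, and $\sigma,\sigma^{-1}$ are bounded.

{\bf (A3)} $b\tri\sigma^{-1}f=b_0(t,x)+B(t,x)u$, where $b_0,B$ are Borel, and $|b_0|$ and the operator norm of $B$ are at most $K$.

{\bf (A4)} $\ell,\varphi$ are Borel, $\ell$ is continuously differentiable in $u$, $|\ell|,|\ell_u|,|\varphi|\le K$, and $\ell-\frac\lambda2|u|^2$ is convex in $u\in\A$.
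\end{assumptions}

These assumptions are in force throughout. The letter $C$ denotes constants which are bounded by a polynomial in $K$, $T$ and $1/\lambda$, and depend on nothing else. The letter $c$ denotes constants which may depend on all the data, but not on $\eps$ or on the private information. In the lemmas we assume $0<\eps\le K^{-4}$.

\subsection{Weak Formulation and Value Processes}

Under $\Prob$, let $dx(t)=\sigma(t,x(t))dW(t)$, $x(0)=x_0$. By {\bf (A2)}, $x$ generates $\{\F_t\}$. A \emph{control} is a progressively measurable $\A$-valued process. Controls which agree $dt\times d\Prob$-a.e.\ are identified. For a control $u$, put
\[
\Lambda^u(t)\tri\exp\Big\{\int_0^tb(s,x(s),u_s)\cdot dW(s)-\frac12\int_0^t|b(s,x(s),u_s)|^2ds\Big\},\qquad d\Prob^u\tri\Lambda^u(T)d\Prob .
\]
Under $\Prob^u$, the process $W^u\tri W-\int_0^\cdot b(s,x(s),u_s)ds$ is a Brownian motion and (\ref{p3}) holds.

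\begin{definition}(Admissible Strategies)
An information structure with sharing delay $\eps$ is a family of $\sigma$-algebras such that
\begin{equation}
\F_{t^-}\subseteq\G^i_t\subseteq\F_t,\qquad t\in[0,T],\quad i=1,\ldots,N.\label{info}
\end{equation}
The set $\U^i$ consists of the progressively measurable $\A^i$-valued processes $u^i$ such that $u^i_t$ is $\G^i_t$-measurable for a.e.\ $t$. The elements of $\U$ are called strategies.
\end{definition}

The families $\G^i_t$ need not increase with $t$. The set $\U$ is convex. It is closed under convergence in $dt\times d\Prob$ measure, as one sees by taking an a.e.\ convergent subsequence.

Define the Hamiltonian $H_t(q,u)\tri\ell(t,x(t),u)+q\cdot b(t,x(t),u)$. We usually omit $t$. For a control $u$, let $(\Psi^u,Q^u)$ be the unique square integrable solution \cite{epq} of
\begin{equation}
d\Psi^u=-H(Q^u,u)dt+Q^u\cdot dW,\qquad\Psi^u(T)=\varphi(x(T)).\label{bsde}
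\end{equation}
Then $\Psi^u(t)=\E^u\{\int_t^T\ell\,ds+\varphi(x(T))|\F_t\}$ is the value process of $u$, and $J(u)=\Psi^u(0)$. Subtracting two such equations gives, for all controls $u,w$,
\begin{equation}
d(\Psi^w-\Psi^u)=-\big[H(Q^u,w)-H(Q^u,u)\big]dt+(Q^w-Q^u)\cdot dW^w.\label{pd}
\end{equation}

\begin{definition}(Minimum Principle)
A strategy $u$ satisfies the minimum principle if
\begin{equation}
\E^u\int H(Q^u,u^{-i},w^i)\ \ge\ \E^u\int H(Q^u,u),\qquad\forall w^i\in\U^i,\quad i=1,\ldots,N,\label{mp}
\end{equation}
where $(u^{-i},w^i)$ denotes $u$ with its $i$th component replaced by $w^i$.
\end{definition}

This is the condition of \cite[Theorem~4]{source}. It is the integrated form of the requirement that $u^i_t$ minimize the conditional expectation of the Hamiltonian given $\G^i_t$.

The driver $\min_{u\in\A}H(q,u)$ is Lipschitz in $q$, so the backward equation with this driver and terminal value $\varphi(x(T))$ has a solution $(\Psi^*,Q^*)$. If $u^*$ is the pointwise minimizer of $H(Q^*,\cdot)$, then $(\Psi^*,Q^*)=(\Psi^{u^*},Q^{u^*})$. By (\ref{pd}), $\Psi^u-\Psi^*$ is a bounded $\Prob^u$-supermartingale which vanishes at $T$, so it is nonnegative. Thus $u^*$ is the centralized optimal control. We put
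\[
\delta(u)\tri\operatorname*{ess\,sup}\ \sup_{t}\big(\Psi^u(t)-\Psi^*(t)\big).
\]
For a progressively measurable process $R$ and $s>0$, define
\[
\|R\|_s^2\tri\sup_{z,\tau}\ \operatorname*{ess\,sup}\ \E^z\Big\{\int_\tau^{(\tau+s)\wedge T}|R|^2\,\Big|\,\F_\tau\Big\},
\]
where $z$ ranges over all controls and $\tau\le T$ over all stopping times. Note that $\|R\|_{2s}^2\le2\|R\|_s^2$ and $\|R\|_s\le\|R\|_T$.

\begin{lemma}(Bounds on the Adjoint Processes)
\label{energy}
Every control $u$ satisfies $\|Q^u\|_T\le C$ and $\|Q^u-Q^*\|_T\le C\delta(u)$.
\end{lemma}

\begin{proof}
Suppose $0\le Y\le\delta$ and $dY=-g\,dt+Z\cdot dW^u$ with $g\ge0$. For any control $z$ we have $dW^u=dW^z+B(z-u)dt$ and $|B(z-u)|\le2K^2$. Hence, under $\Prob^z$, the drift of $(\delta-Y)^2$ is at least
\[
|Z|^2-4K^2\delta|Z|\ \ge\ \tfrac12|Z|^2-8K^4\delta^2 .
\]
Localization and monotone convergence give $\|Z\|_T^2\le2(1+8K^4T)\delta^2$. Apply this to $Y=\Psi^u+K(1+T-t)$ and to $Y=\Psi^u-\Psi^*$.
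\end{proof}

\subsection{Change of Measure over Short Intervals}

For integers $k\ge0$ with $k\eps<T$, put
\[
I_k\tri[k\eps,(k+1)\eps)\cap[0,T],\qquad s_k\tri\max(k-1,0)\eps,\qquad\tilde I_k\tri[s_k,(k+1)\eps\wedge T].
\]
By (\ref{info}), every station knows $\F_{s_k}$ throughout $I_k$. The intervals $\tilde I_k$ have length at most $2\eps$, and almost every $t$ lies in at most two of them. For controls $u,z$ define the local likelihood ratio
\[
L^{u,z}(t)\tri\frac{\Lambda^u(t)/\Lambda^z(t)}{\Lambda^u(s_k)/\Lambda^z(s_k)},\qquad t\in I_k .
\]

\begin{lemma}(Change of Measure Estimates)
\label{com}
Let $u,z$ be controls and $D\tri\E^z\int|z-u|^2$. Let $R\ge0$ and $v$ be progressively measurable, with $\|R\|_T<\infty$ and $|v|\le2K$.

{\bf (1)} $|\E^zX-\E^uX|^2\le K^2(\E^zX^2+\E^uX^2)D$ whenever $X$ is square integrable under both measures.

{\bf (2)} $\E^z\int R^2\le2\,\E^u\int R^2+9K^2\|R\|_T^2D$.

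{\bf (3)} If $Y\ge0$ is adapted, continuous and nondecreasing on $\tilde I_k$, with final value $\bar Y$, then $\E^z\int_{\tilde I_k}Y^2R^2\le2\|R\|_\eps^2\,\E^z\bar Y^2$.

{\bf (4)} With a constant $C$ which depends only on $K$,
\[
\E^z\int|L^{u,z}-1|\,R\,|v|\ \le\ C\|R\|_\eps\Big(D+\E^z\int|v|^2\Big).
\]
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

\subsection{The Associated Static Team Problems}

For $u\in\U$, define
\begin{equation}
Su\tri\operatorname*{arg\,min}_{w\in\U}\ \E^u\int H(Q^u,w).\label{static}
\end{equation}
Since $\Prob^u$ and $Q^u$ are frozen, this is a static convex team problem, in which decisions at different times do not interact. The minimizer exists and is unique, because the functional is continuous and strongly convex on the closed convex set $\U\subset L^2(dt\times d\Prob^u)$.

\begin{lemma}(Static Optimality Conditions)
\label{stat}
Let $u,w\in\U$. Put $u^+\tri Su$, $v\tri w-u^+$, and let $r\tri H_u(Q^u,u^+)$ be the gradient of the Hamiltonian in the action variable.

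{\bf (1)} For every control $z$ and every $k$,
\begin{equation}
\E^z\Big\{\int_{I_k}r\cdot v\,\Big|\,\F_{s_k}\Big\}\ \ge\ -\E^z\Big\{\int_{I_k}|L^{u,z}-1|\,|r|\,|v|\,\Big|\,\F_{s_k}\Big\}.\label{block}
\end{equation}

{\bf (2)} For every $q\in\R^n$,
\begin{equation}
H(q,w)-H(q,u^+)\ \ge\ r\cdot v+\frac{3\lambda}8|v|^2-\frac{2K^2}\lambda|q-Q^u|^2.\label{cvx}
\end{equation}

{\bf (3)} PbP optimality of $u$ implies (\ref{mp}), and (\ref{mp}) is equivalent to $Su=u$.
\end{lemma}

\begin{proof}
{\bf (1)} For $A\in\F_{s_k}$ and $\theta\in[0,1]$, the process $u^++\theta1_{I_k\times A}v$ is a strategy. Differentiating its cost in (\ref{static}) at $\theta=0$ gives $\E^u\{\int_{I_k}r\cdot v|\F_{s_k}\}\ge0$. By Bayes' rule, $\E^z\{\int_{I_k}L^{u,z}\,r\cdot v|\F_{s_k}\}\ge0$, which implies (\ref{block}).

{\bf (2)} By {\bf (A3)} and {\bf (A4)}, the left side is at least $r\cdot v+\frac\lambda2|v|^2+(q-Q^u)\cdot Bv$. Apply Young's inequality to the last term.

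{\bf (3)} Let $u$ be PbP optimal, $u^\theta\tri(u^{-i},u^i+\theta(w^i-u^i))$, and $X\tri\int[H(Q^u,u^{-i},w^i)-H(Q^u,u)]$. By (\ref{pd}) and convexity, $0\le J(u^\theta)-J(u)\le\theta\,\E^{u^\theta}X$. By Lemma~\ref{energy} and Lemma~\ref{com}{\bf (1)}, $\E^{u^\theta}X\to\E^uX$ as $\theta\downarrow0$. This gives (\ref{mp}).

If (\ref{mp}) holds, we differentiate it along $u^\theta$ and sum over $i$, to obtain $\E^u\int H_u(Q^u,u)\cdot(w-u)\ge0$ for all $w\in\U$. By convexity, $Su=u$. The converse is immediate.
\end{proof}

\section{Dynamic Team Optimality Conditions}
\label{opt}

\subsection{Existence, Uniqueness and Sufficiency}

Fix a reference strategy $\bar u\in\U$ and put
\begin{equation}
\eta\tri\sqrt\eps+\|Q^*\|_\eps+\delta(\bar u).\label{eta}
\end{equation}
In this subsection the data are only measurable, and ``$\eta$ is small'' means $\eta\le1/C$ for a suitable $C$. In Section~\ref{sm} we show that $\eta\le c\sqrt\eps$ for smooth data and a suitable $\bar u$.

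We first show that all solutions of the minimum principle have value processes close to the centralized one, and that $S$ preserves this property.

\begin{lemma}(A Priori Estimate)
\label{apriori}
There is a constant $C_1\ge1$ such that, for small $\eta$, the set $\V\tri\{u\in\U:\delta(u)\le2C_1\eta\}$ contains $\bar u$ and all fixed points of $S$, and $S\V\subseteq\V$.
\end{lemma}

\begin{proof}
Let $u\in\U$, and use the notation of Lemma~\ref{stat} with $w=\bar u$. Lemma~\ref{energy} gives $\|r\|_T\le C$. We claim that for every control $z$ and $s\in[0,T]$,
\begin{equation}
\E^z\Big\{\int_s^Tr\cdot v\,\Big|\,\F_s\Big\}\ge-C\sqrt\eps.\label{crude}
\end{equation}
The intervals $I_k$ with $s_k<s$ meet $[s,T]$ only within $[s,s+2\eps]$. By the Cauchy--Schwarz inequality they contribute at least $-2K\sqrt{2\eps}\,\|r\|_T$. On the other intervals we use (\ref{block}), together with
\[
\E^z\big\{|L^{u,z}(t)-1|^2\,\big|\,\F_{s_k}\big\}\le e^{8K^4\eps}-1\le C\eps,\qquad t\in I_k .
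\]
Their total contribution is at least $-2K\sqrt{CT\eps}\,\|r\|_T$. This proves (\ref{crude}).

Identity (\ref{pd}) can be applied to the pair $\bar u,u^+$ in either order. Thus, for both $(z,y)=(\bar u,u^+)$ and $(z,y)=(u^+,\bar u)$,
\[
\Psi^{\bar u}(s)-\Psi^{u^+}(s)=\E^z\Big\{\int_s^T\big[H(Q^y,\bar u)-H(Q^y,u^+)\big]\,\Big|\,\F_s\Big\}.
\]
By (\ref{cvx}), (\ref{crude}) and continuity in $s$,
\[
\delta(u^+)\le\delta(\bar u)+C\sqrt\eps+C\|Q^y-Q^u\|_T^2,\qquad y\in\{u^+,\bar u\}.
\]
If $u^+=u$, the choice $y=u^+$ gives $\delta(u)\le C_1\eta$. For any $u$, the choice $y=\bar u$ and Lemma~\ref{energy} give $\delta(u^+)\le C_1\eta+C_1(\delta(u)+\eta)^2$. Hence $S\V\subseteq\V$ when $(2C_1+1)^2\eta\le1$.
\end{proof}

All parts of the main theorem follow from the next inequality.

\begin{lemma}(Improvement Inequality)
\label{improve}
Let $\eta$ be small, $u\in\V$, $u^+\tri Su$ and $G\tri J(u)-J(u^+)$. Then $G\ge0$, and
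\begin{equation}
J(w)\ \ge\ J(u^+)+\frac\lambda4\,\E^w\int|w-u^+|^2-C\eta\,G,\qquad\forall w\in\U.\label{master}
\end{equation}
\end{lemma}

\begin{proof}
Write $\E^+$ for $\E^{u^+}$, and put
\[
\Delta\tri\Psi^u-\Psi^{u^+},\quad Z\tri Q^u-Q^{u^+},\quad R\tri K(1+|Q^u|),\quad g\tri H(Q^u,u)-H(Q^u,u^+).
\]
Then $|r|\le R$ and $|g|\le R|u-u^+|$. By (\ref{pd}), $d\Delta=-g\,dt+Z\cdot dW^{u^+}$. Since $u,u^+\in\V$, Lemma~\ref{energy} and (\ref{eta}) give
\begin{equation}
|\Delta|\le C\eta,\qquad\|Z\|_T\le C\eta,\qquad\|R\|_\eps\le C\eta.\label{small}
\end{equation}

\emph{Step 1. The decrease $G$ controls the change of strategy.}
Put $d\tri\E^+\int|u-u^+|^2$ and $\gamma_k\tri\E^+\{\int_{I_k}g|\F_{s_k}\}$, so that $G=\sum_k\E^+\gamma_k$. Lemma~\ref{stat} with $w=u$, $z=u^+$ and $q=Q^u$ gives
\[
\gamma_k\ge\frac{3\lambda}8\E^+\Big\{\int_{I_k}|u-u^+|^2\Big|\F_{s_k}\Big\}-e_k,\qquad
e_k\tri\E^+\Big\{\int_{I_k}|L^{u,u^+}-1|R|u-u^+|\,\Big|\F_{s_k}\Big\}.
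\]
By Lemma~\ref{com}{\bf (4)}, $\sum_k\E^+e_k\le C\eta d$. Also $|\gamma_k|\le\gamma_k+2e_k$. Hence, for small $\eta$,
\begin{equation}
G\ge\frac\lambda4d,\qquad\sum_k\E^+|\gamma_k|\le CG.\label{s1}
\end{equation}

\emph{Step 2. The change of the adjoint process is of smaller order.}
Put $\zeta^2\tri\E^+\int|Z|^2$, $\zeta\ge0$. For $t\in\tilde I_k$ let
\[
Y_k(t)\tri\sup_{s_k\le s\le t}|\Delta(s)-\Delta(s_k)|,\qquad A_k(t)\tri\int_{s_k}^tR|u-u^+| .
\]
It\^o's formula for $\Delta^2$, with $\Delta(T)=0$, yields
\begin{equation}
\zeta^2\le2\,\E^+\int\Delta g\le2\sum_k\E^+\{\Delta(s_k)\gamma_k\}+2\sum_k\E^+\int_{I_k}Y_kR|u-u^+|.\label{ito}
\end{equation}
The first sum is at most $C\eta G$, by (\ref{small}) and (\ref{s1}). To bound the second, note that $\bar A_k^2=2\int_{\tilde I_k}A_kR|u-u^+|$ is integrable. The Cauchy--Schwarz inequality and Lemma~\ref{com}{\bf (3)} therefore give
\[
\E^+\bar A_k^2\le8\|R\|_\eps^2\,\E^+\int_{\tilde I_k}|u-u^+|^2 .
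\]
By Doob's inequality, $\E^+\bar Y_k^2\le8\,\E^+\int_{\tilde I_k}|Z|^2+2\,\E^+\bar A_k^2$. Thus $\sum_k\E^+\bar Y_k^2\le C(\zeta^2+\eta^2d)$. Using Lemma~\ref{com}{\bf (3)} once more, the second sum in (\ref{ito}) is at most $C\eta\sqrt d\,(\zeta+\eta\sqrt d)$. Young's inequality and (\ref{s1}) now give
\begin{equation}
\zeta^2\le C\eta G.\label{s2}
\end{equation}

\emph{Step 3. Comparison with an arbitrary strategy.}
Let $w\in\U$, $v\tri w-u^+$ and $D\tri\E^w\int|v|^2$. We use Lemma~\ref{com}{\bf (2)} to pass from $\Prob^{u^+}$ to $\Prob^w$. By (\ref{small}), (\ref{s1}) and (\ref{s2}),
\[
\E^w\int|Z|^2\le C\eta G+C\eta^2D,\qquad\E^w\int|u-u^+|^2\le C(G+D).
\]
In particular $\E^w\int|w-u|^2\le C(G+D)$. Inequality (\ref{block}) with $z=w$ and Lemma~\ref{com}{\bf (4)} then give $\E^w\int r\cdot v\ge-C\eta(G+D)$. Finally, by (\ref{pd}) and (\ref{cvx}),
\[
J(w)-J(u^+)=\E^w\int\big[H(Q^{u^+},w)-H(Q^{u^+},u^+)\big]\ge\frac{3\lambda}8D-C\eta(G+D).
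\]
For small $\eta$ this implies (\ref{master}).
\end{proof}

Now we state the main theorem.

\begin{theorem}(Necessary and Sufficient Conditions for Team Optimality)
\label{main}
Suppose Assumptions~\ref{A} and (\ref{info}) hold. There is a constant $C_0$, bounded by a polynomial in $K,T,1/\lambda$, such that the following hold whenever $\eta$ in (\ref{eta}) satisfies $C_0\eta\le1/2$.

{\bf (1)} There is exactly one team optimal strategy $u^o\in\U$.

{\bf (2)} For $u\in\U$ the following are equivalent: $u=u^o$; $u$ is PbP optimal; $u$ satisfies the minimum principle (\ref{mp}); $Su=u$.

{\bf (3)} $J(w)-J(u^o)\ge\frac\lambda4\,\E^w\int|w-u^o|^2$ for all $w\in\U$.

{\bf (4)} The strategies $u^{(k)}\tri S^k\bar u$ converge to $u^o$ in $L^1(dt\times d\Prob)$, and $J(u^{(k)})-J(u^o)\le\eta(C_0\eta)^k$.
\end{theorem}

\begin{proof}
Choose $C_0\ge K^2$ larger than the constant in (\ref{master}), and so large that Lemmas~\ref{apriori} and~\ref{improve} apply. Then $u^{(k)}\in\V$ for all $k$. Taking the infimum over $w$ in (\ref{master}) gives
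\[
J(Su)-J_\eps\le C_0\eta\big(J(u)-J(Su)\big)\le C_0\eta\big(J(u)-J_\eps\big),\qquad u\in\V .
\]
Since $J(\bar u)-J_\eps\le\delta(\bar u)\le\eta$, we obtain $J(u^{(k)})-J_\eps\le\eta(C_0\eta)^k$.

Next take $u=u^{(k-1)}$ and $w=u^{(m)}$ in (\ref{master}). It follows that $\E^{u^{(m)}}\int|u^{(m)}-u^{(k)}|^2\to0$ as $k,m\to\infty$. Moreover,
\[
\Big(\E\int|u^{(m)}-u^{(k)}|\Big)^2\le T\,\E\big\{1/\Lambda^{u^{(m)}}(T)\big\}\ \E^{u^{(m)}}\int|u^{(m)}-u^{(k)}|^2,
\]
and $\E\{1/\Lambda^{u^{(m)}}(T)\}$ is bounded because $b$ is. Hence $u^{(k)}$ converges in $L^1$ to some $u^o\in\U$. By bounded convergence, $\E^{u^o}\int|u^{(k)}-u^o|^2\to0$. Lemma~\ref{com}{\bf (1)} and {\bf (A4)} give $J(u^{(k)})\to J(u^o)$, so $u^o$ is team optimal.

A team optimal strategy is PbP optimal. By Lemma~\ref{stat}{\bf (3)}, a PbP optimal strategy satisfies (\ref{mp}), and a solution of (\ref{mp}) is a fixed point of $S$. Finally, let $Su=u$. Then $u\in\V$ by Lemma~\ref{apriori}, and (\ref{master}) holds with $G=0$:
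\[
J(w)\ge J(u)+\frac\lambda4\,\E^w\int|w-u|^2,\qquad\forall w\in\U .
\]
The choice $w=u^o$ shows that $u=u^o$. This proves {\bf (1)}--{\bf (4)}.
\end{proof}

\begin{remark}
A given solution $u$ of (\ref{mp}) can also be tested directly. By (\ref{pd}), Lemma~\ref{stat} and Lemma~\ref{com}{\bf (4)},
\[
J(w)-J(u)\ge\Big(\frac{3\lambda}8-C\big(\sqrt\eps+\|Q^u\|_\eps\big)\Big)\E^w\int|w-u|^2,\qquad\forall w\in\U,
\]
for $\eps\le K^{-4}$, with $C$ depending only on $K$. Thus, on any horizon, $u$ is team optimal if the delay is short and its value process fluctuates little during one delay period.
\end{remark}

\subsection{Smooth Data and Finite Memory}
\label{sm}

\begin{assumptions}
\label{B}
The maps $\sigma,f,\ell,\varphi$ are smooth, and their derivatives of every order are bounded for $(t,x,u)\in[0,T]\times\R^n\times\A$.
\end{assumptions}

Put $a\tri\sigma\sigma^\top$. Under Assumptions~\ref{A} and~\ref{B}, the uniformly parabolic equation
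\begin{equation}
V_t+\tfrac12\tr(aV_{xx})+\min_{u\in\A}\{\ell+f\cdot V_x\}=0,\qquad V(T,\cdot)=\varphi,\label{hjb}
\end{equation}
has a solution with $V,V_t,V_x,V_{xx}$ bounded and continuous \cite[Theorem~IV.4.2]{fs}. Let $\mu(t,x)$ be the minimizer in (\ref{hjb}). It is continuous, and by strong convexity it is Lipschitz in $x$ uniformly in $t$. It\^o's formula gives $\Psi^*(t)=V(t,x(t))$, $Q^*=\sigma^\top V_x$ and $u^*_t=\mu(t,x(t))$.

\begin{corollary}(Short Delays)
\label{smooth}
Suppose Assumptions~\ref{A} and~\ref{B} hold, and let $\bar u_t\tri\mu(t,x(t^-))$. There are $\eps_0>0$ and $c$ such that statements {\bf (1)}--{\bf (4)} of Theorem~\ref{main} hold for every $\eps\le\eps_0$ and every information structure satisfying (\ref{info}). Moreover, $J(S^k\bar u)-J_\eps\le(c\sqrt\eps)^{k+1}$.
\end{corollary}

\begin{proof}
By (\ref{info}), $\bar u\in\U$. Since $Q^*$ is bounded, $\|Q^*\|_\eps\le c\sqrt\eps$. By (\ref{pd}) and the Lipschitz property of $\mu$,
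\[
\Psi^{\bar u}(s)-\Psi^*(s)\le c\,\E^{\bar u}\Big\{\int_s^T\min\big(1,|x(t)-x(t^-)|\big)dt\,\Big|\,\F_s\Big\}.
\]
The times $t\le s+\eps$ contribute at most $c\eps$. The remaining times contribute at most $c\sqrt\eps$, because $f$ and $\sigma$ are bounded. Hence $\eta\le c\sqrt\eps$ for $\eps\le1$, and Theorem~\ref{main} applies.
\end{proof}

Next we show that the value of remembering the shared past decays geometrically with the number of delay periods. Let $\X^m_t$ be the completed $\sigma$-algebra generated by $\{x(s):\max(t-m,0)\le s\le t\}$. We say that $u$ has memory $m$ if $u_t$ is $\X_t^m$-measurable for a.e.\ $t$.

\begin{corollary}(Finite Memory)
\label{memory}
In Corollary~\ref{smooth}, suppose $\G^i_t=\F_{t^-}\vee{\cal P}^i_t$ for some $\sigma$-algebras ${\cal P}^i_t\subseteq\X^\eps_t$. Then the strategy $S^k\bar u$, which is within $(c\sqrt\eps)^{k+1}$ of the optimum, has memory $(k+1)\eps$.
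\end{corollary}

\begin{proof}
Since $\bar u$ has memory $\eps$, it suffices to show that $Su$ has memory $m+\eps$ whenever $u$ has memory $m$. The ratio $\Lambda^u(T)/\Lambda^u(s)$ is a function of the state path after time $s-m$, and $x$ is Markov under $\Prob$. By Bayes' rule, that part of the path and $\F_s$ are conditionally independent under $\Prob^u$ given $\X^m_s$. Consequently,
\[
\E^u\Big\{\int_t^{t+h}Q^u\,\Big|\F_t\Big\}=\E^u\Big\{\Big(\int_t^T\ell\,ds+\varphi(x(T))\Big)\big(W^u(t+h)-W^u(t)\big)\Big|\F_t\Big\}
\]
is $\X^m_t$-measurable. Dividing by $h$ and letting $h\downarrow0$, the same holds for $Q^u(t)$, for a.e.\ $t$.

Put $w_t\tri\E^u\{(Su)_t|\X_t^{m+\eps}\}$. A progressively measurable version is obtained by conditioning, under $dt\times d\Prob^u$, on $t$ and the path segment which generates $\X_t^{m+\eps}$. If $\alpha$ is $\F_{t^-}$-measurable, $\beta$ is ${\cal P}^i_t$-measurable, and both are bounded, the conditional independence at $s=t^-$ gives
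\[
\E^u\{\alpha\beta|\X_t^{m+\eps}\}=\beta\,\E^u\{\alpha|\X^m_{t^-}\}.
\]
The right side is $\G^i_t$-measurable, so $w\in\U$ by the monotone class theorem. The convex function $H_t(Q^u(t),\cdot)$ is $\X_t^{m+\eps}$-measurable. By Jensen's inequality, $w$ is also a minimizer in (\ref{static}). Hence $w=Su$.
\end{proof}

\subsection{Examples}

The first example shows that the threshold on the delay must tend to zero with $\lambda$.

\begin{example}(Signaling)
\label{ex1}
Let $dx^1=dW^1$, $dx^2=u^1dt+dW^2$, $x_0=0$, $\A^1=\A^2=[-1,1]$, $\varphi=0$ and
\[
\ell=\tfrac\lambda2(u^1)^2+\tfrac12(u^2-\sin x^1)^2,\qquad0\le\lambda\le1 .
\]
Station $i$ observes $x^i$ at once and the other coordinate with delay $\eps\le\min(1,T)$. Consider the silent strategy $u^1=0$, $u^2_t=\E\{\sin x^1(t)|\F_{t^-}\}$. It is PbP optimal, since $u^2$ ignores $x^2$, and $x^2$ carries no information on $x^1$. For fixed $\lambda>0$ it is therefore team optimal for all small $\eps$, by Corollary~\ref{smooth}.

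Now put $s=\eps/3$. Let station 1 apply $\chi\tri{\rm sgn}\,x^1(s)$ on $[s,2s]$, and put $\hat\chi\tri{\rm sgn}(x^2(2s)-x^2(s))$. If $\Phi$ is the standard normal distribution function, then for $t\in[2s,3s]$ the mean of $\hat\chi\sin x^1(t)$ is
\[
\big(2\Phi(\sqrt s)-1\big)\,e^{-(t-s)/2}\,\E\sin|x^1(s)|\ \ge\ \kappa\eps,
\]
with an absolute constant $\kappa\in(0,1)$. Let station 2 apply $\kappa\eps\hat\chi$ on $[2s,3s]$, and leave the strategy unchanged at other times. The pay-off changes by at most $s(\lambda-\kappa^2\eps^2)/2$. Thus the silent strategy is not team optimal when $\eps>\sqrt\lambda/\kappa$. For $\lambda=0$ this happens at arbitrarily short delays.
\end{example}

\begin{example}(Long Delay)
\label{ex2}
Let $N=1$, $\G^1_t=\F_{t^-}$ with $\eps\ge T$, $dx=u\,dt+dW$, $x_0=0$, $\A=[-1,1]$, $\ell=\frac\lambda2u^2$ and $\varphi=\cos x$. For $u=0$ the process $Q^u(t)=-e^{-(T-t)/2}\sin x(t)$ has mean zero, so the minimum principle holds. A constant action $\theta$ has pay-off $\frac\lambda2\theta^2T+e^{-T/2}\cos(\theta T)$. If $\lambda<Te^{-T/2}$, this is less than $J(0)$ for small $\theta\ne0$.

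Hence the assertion of \cite[Theorem~5]{source}, that the minimum principle implies PbP optimality, needs an additional hypothesis. Its proof passes from an inequality between expectations of the Hamiltonian to a pointwise inequality, which fails here.
\end{example}

\section{The Cost of Delay via Static Gaussian Teams}
\label{cost}

In this section we compute the first order term of $J_\eps$. Split the state as $x=(x^1,\ldots,x^N)$, and fix numbers $d_{ij}\in[0,1]$.

\begin{assumptions}
\label{D}
Assumptions~\ref{A} and~\ref{B} hold, together with the following.

{\bf (A5)} $\sigma$ is constant, and $\mu$ takes its values in a compact subset of the interior of $\A$.

{\bf (A6)} $\G^i_t$ is generated by the null sets and $\{x^j(s):0\le s\le t-\eps d_{ij},\ j=1,\ldots,N\}$.
\end{assumptions}

By {\bf (A5)} and the implicit function theorem, the minimizer and the minimum in (\ref{hjb}) are smooth functions of $(t,x,V_x)$, with bounded derivatives, near the range of these arguments. Repeated use of the Schauder estimates \cite{krylov} shows that $V$ and $\mu$ have bounded derivatives of all orders.

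Put $M\tri\mu_x(t,x)$ and $\Theta\tri\ell_{uu}(t,x,\mu(t,x))$. For $s\in[0,1]$, let $F_s(t,x)$ be the minimizer in
\begin{equation}
\rho_s(t,x)\tri\min\Big\{\tfrac12\tr\big[(F-M)^\top\Theta(F-M)a\big]:\ F_{ij}=0\mbox{ whenever }d_{ij}>s\Big\},\label{radner}
\end{equation}
where $F_{ij}$ is the block of $F$ which maps $x^j$ to $u^i$. This is Radner's static Gaussian team for a noise increment of age $\eps s$, whose $j$th component has reached station $i$ if $d_{ij}\le s$. A similar splitting of the noise is used for partially nested linear systems in \cite{ll}. The matrix $F_s$ is piecewise constant in $s$, and it is determined by the linear equations
\begin{equation}
\big[\Theta(F_s-M)a\big]_{ij}=0\quad\mbox{whenever }d_{ij}\le s.\label{normal}
\end{equation}
Since $\Theta\ge\lambda I$, both $F_s$ and $\rho\tri\int_0^1\rho_s\,ds$ are bounded and Lipschitz in $x$. Define
\begin{equation}
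\hat u_t\tri\Pi\Big(\mu(t,x(t^-))+\int_{t^-}^tF_{(t-s)/\eps}\big(t,x(t^-)\big)\,dx(s)\Big),\label{hat}
\end{equation}
where $\Pi$ is the projection onto $\A$. The $i$th component of the integral is a finite linear combination of increments known to station $i$, and $\Pi$ acts station by station. Hence $\hat u\in\U$.

\begin{theorem}(First Order Cost of Delay)
\label{price}
Suppose Assumptions~\ref{D} hold. Then, as $\eps\to0$,
\begin{equation}
J_\eps=V(0,x_0)+\eps\,\E^{u^*}\int_0^T\rho(t,x(t))dt+O(\eps^{3/2}),\qquad J(\hat u)-J_\eps=O(\eps^2).\label{exp}
\end{equation}
\end{theorem}

\begin{proof}
We write $O_*(\eps^\alpha)$ for a random variable whose $L^p(\Prob^z)$ norm is $O(\eps^\alpha)$ for each finite $p$, uniformly in $t$ and in all controls involved. Put $g_t(u)\tri H_t(Q^*,u)-H_t(Q^*,u^*)$. By (\ref{pd}), $J(u)-V(0,x_0)=\E^u\int g_t(u_t)$. By {\bf (A5)}, $g_t$ and its gradient vanish at $u^*_t$.

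Evaluate $\Theta,M,F_s$ at $(t,x(t^-))$, and put $\xi\tri\int_{t^-}^t(F_{(t-s)/\eps}-M)dx(s)=O_*(\eps^{1/2})$. By Taylor's formula, the argument of $\Pi$ in (\ref{hat}) is $u^*_t+\xi+O_*(\eps)$. By {\bf (A5)}, $|\Pi y-y|\le c|y-u_t^*|^2$ for every $y$. Therefore
\begin{equation}
\hat u_t-u^*_t=\xi+O_*(\eps),\quad g_t(\hat u_t)=\tfrac12\xi^\top\Theta\xi+O_*(\eps^{3/2}),\quad\nabla g_t(\hat u_t)=\Theta\xi+O_*(\eps).\label{taylor}
\end{equation}

Let $u\in\U$, $v\tri u-\hat u$ and $D\tri\E^u\int|v|^2$. Under $\Prob$, given $\F_{t^-}$, the vector $(\Theta\xi)^i$ and the increments after $t^-$ seen by station $i$ are centered and jointly Gaussian. They are uncorrelated by (\ref{normal}), and hence independent. Thus $\E\{\Theta\xi\cdot v_t|\F_{t^-}\}=0$. With $L\tri\Lambda^u(t^-)/\Lambda^u(t)=1+O_*(\eps^{1/2})$, Bayes' rule gives
\[
\E^u\{\Theta\xi\cdot v_t\}=\E^u\{(1-L)\Theta\xi\cdot v_t\}=\E^u\{O_*(\eps)\cdot v_t\}.
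\]
Put $X\tri\int g_t(\hat u_t)=O_*(\eps)$. We expand the strongly convex function $g_t$ around $\hat u_t$, and then apply Lemma~\ref{com}{\bf (1)} to $X$. This gives
\[
J(u)-V(0,x_0)\ \ge\ \E^uX-c\eps\sqrt D+\tfrac\lambda2D\ \ge\ \E^{\hat u}X-c\eps\sqrt D+\tfrac\lambda2D .
\]
Since $\E^{\hat u}X=J(\hat u)-V(0,x_0)$, we obtain $J(u)\ge J(\hat u)-c\eps^2$. This is the second claim.

By (\ref{taylor}), $\E^{\hat u}\int|\hat u-u^*|^2=O(\eps)$. So Lemma~\ref{com}{\bf (1)} gives $\E^{\hat u}X=\E^{u^*}X+O(\eps^{3/2})$. For $t\ge\eps$, It\^o's isometry gives $\E\{\frac12\xi^\top\Theta\xi|\F_{t^-}\}=\eps\rho(t,x(t^-))$. Inserting the ratio $L$ of the control $u^*$, and using the Lipschitz property of $\rho$, we get
\[
\E^{u^*}g_t(\hat u_t)=\eps\,\E^{u^*}\rho(t,x(t))+O(\eps^{3/2}).
\]
The times $t<\eps$ contribute $O(\eps^2)$ to both integrals. Hence $J(\hat u)$ has the expansion in (\ref{exp}), and by the second claim so does $J_\eps$.
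\end{proof}

\begin{remark}
If $a$ and $\Theta$ are block diagonal, then
\[
\rho=\frac12\sum_{i,j}d_{ij}\,\tr\big[M_{ij}^\top\Theta_{ii}M_{ij}a_{jj}\big].
\]
To first order, each link then has its own price per unit of delay, which is computed from the centralized feedback law.
\end{remark}

\section{Conclusions and Future Work}
\label{conc}

For nonlinear diffusions with a drift affine in the actions, strongly convex action costs and a short state sharing delay, the minimum principle of \cite{source} has a unique solution, and this solution is the team optimum. It is obtained by iterating static team problems. Under Assumptions~\ref{D}, the first order cost of delay is given by static Gaussian teams.

Our threshold depends on the horizon, and through the bounds on the data it may depend on the size of the network. We have not determined the largest admissible delay. It would be useful to obtain thresholds which are uniform in the horizon for ergodic systems, and to treat sharing patterns which do not reveal the whole state.

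\section{Appendix}

{\bf Proof of Lemma~\ref{com}.}

{\bf (1)} Put $p\tri\Lambda^z(T)$ and $q\tri\Lambda^u(T)$. By the Cauchy--Schwarz inequality,
\[
|\E\{X(p-q)\}|^2\le2\,\E\{X^2(p+q)\}\ \E(\sqrt p-\sqrt q)^2 .
\]
From $\log y\ge2(1-y^{-1/2})$ we get
\[
\E(\sqrt p-\sqrt q)^2\le\E^z\log(p/q)=\tfrac12\E^z\int|B(z-u)|^2\le\tfrac12K^2D .
\]

{\bf (2)} The process $Z\tri\Lambda^u/\Lambda^z$ satisfies $dZ=Z\,B(u-z)\cdot dW^z$. Let $\tau$ be the first time at which $|Z-1|=1/2$, with $\tau=\infty$ if there is none. Then
\[
\Prob^z(\tau<\infty)\le4\,\E^z|Z(\tau\wedge T)-1|^2\le9K^2D .
\]
Before $\tau$ we have $1\le2Z$, so $\E^z\int_0^{\tau\wedge T}R^2\le2\,\E^u\int R^2$. The rest of the integral has expectation at most $\|R\|_T^2\,\Prob^z(\tau<\infty)$.

{\bf (3)} For $y\ge0$ let $\tau_y\tri\inf\{t\in\tilde I_k:Y(t)^2>y\}$. By Fubini's theorem and conditioning on $\F_{\tau_y}$,
\[
\E^z\int_{\tilde I_k}Y^2R^2=\int_0^\infty\E^z\Big\{\int_{\tilde I_k}1_{\{t>\tau_y\}}R^2dt\Big\}dy\le\|R\|_{2\eps}^2\int_0^\infty\Prob^z(\bar Y^2>y)dy .
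\]

{\bf (4)} Fix $k$ and put $D_k\tri\E^z\int_{\tilde I_k}|z-u|^2$. On $\tilde I_k$ let $Z_k\tri Z/Z(s_k)$, which equals $L^{u,z}$ on $I_k$. Let $\tau$ now be the first time in $\tilde I_k$ at which $|Z_k-1|=1/2$, and put $Y(t)\tri\sup_{s_k\le s\le t\wedge\tau}|Z_k(s)-1|$. By Doob's inequality and the computation in {\bf (2)},
\[
\E^z\bar Y^2\le9K^2D_k,\qquad\Prob^z(\tau<\infty)\le9K^2D_k .
\]
For the times before $\tau$, the Cauchy--Schwarz inequality and {\bf (3)} give
\begin{equation}
\E^z\int_{I_k}1_{\{t\le\tau\}}|Z_k-1|R|v|\le3\sqrt2K\|R\|_\eps\,D_k^{1/2}\Big(\E^z\int_{I_k}|v|^2\Big)^{1/2}.\label{before}
\end{equation}
For the times after $\tau$ we use $|Z_k-1|\,|v|\le2K(Z_k+1)$. Let $z'$ be the control which equals $z$ before $s_k$ and $u$ from $s_k$ on. On $\tilde I_k$, the process $Z_k$ is the density of $\Prob^{z'}$ with respect to $\Prob^z$. In particular, $\Prob^{z'}(\tau<\infty)\le\frac32\Prob^z(\tau<\infty)$. Conditioning on $\F_\tau$ under each of the two measures,
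\begin{align}
\E^z\int_{I_k}1_{\{t>\tau\}}|Z_k-1|R|v|&\le2K\sqrt\eps\,\|R\|_{2\eps}\big(\Prob^{z'}(\tau<\infty)+\Prob^z(\tau<\infty)\big)\nonumber\\
&\le45\sqrt2\,K^3\sqrt\eps\,\|R\|_\eps D_k.\label{after}
\end{align}
Add (\ref{before}) and (\ref{after}), and sum over $k$. Since $\sum_kD_k\le2D$ and $\eps\le K^{-4}$, this gives {\bf (4)}. \hfill$\Box$

\end{document}
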